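\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\An}{\mathit{An}}
\newcommand{\De}{\mathit{De}}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\PCP}{\mathit{PCP}}
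\newcommand{\Dpcp}{\mathit{Dpcp}}
\newcommand{\Do}{\mathit{do}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\into}{\mathrel{{\ast}\!{\to}}}

\title{Adjustment Sets in Maximal Ancestral Graphs:\\ A Short Proof of the Complete Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A maximal ancestral graph (MAG) stands for infinitely many causal DAGs with latent variables. Van der Zander, Li\'skiewicz and Textor showed that, in an adjustment amenable MAG, the covariate sets that are valid for adjustment in all these DAGs are characterized by $m$-separation in a subgraph. We give a short proof of their theorem, for arbitrary sets of exposures and outcomes and for all variants of their criterion. We draw a bidirected edge next to each confounded directed edge of the MAG, and show that an open path with as few bidirected edges as possible uses none of the added ones. The proof assumes only three textbook facts about $d$-separation. In particular, the adjustment criterion for DAGs is obtained as a corollary instead of being used as an ingredient.
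\end{abstract}

\section{Introduction}

Covariate adjustment estimates the effect of exposures $\bX$ on outcomes $\bY$ from observational data by stratifying on a set $\bZ$ of further variables. Whether this removes bias or creates it depends on the causal structure. If the structure is a known directed acyclic graph (DAG), Pearl's back-door criterion \cite{Pearl} gives a sufficient condition on $\bZ$, and the adjustment criterion of Shpitser, VanderWeele and Robins \cite{SVR} gives an exact one. Often, however, one cannot list the latent variables. A maximal ancestral graph (MAG) \cite{RS} records only the ancestral and separation relations among the observed ones, and an adjustment set for a MAG has to work in every DAG that has these relations.

Maathuis and Colombo \cite{MC} gave a sufficient condition in this setting. The exact answer is due to van der Zander, Li\'skiewicz and Textor \cite{ZLT14}, \cite[Theorem~3]{ZLT}. If the MAG is \emph{adjustment amenable}, then $\bZ$ is valid if and only if it avoids certain forbidden nodes and separates $\bX$ from $\bY$ in the \emph{proper back-door graph}. This theorem reduces adjustment in MAGs to graph search.

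The hard direction is soundness, and Figure~\ref{fig:example} shows why. A MAG allows one edge per pair of nodes, so a directed edge may conceal a confounder. A collider in the DAG can then become a non-collider in the MAG, and an open path can become blocked. The proof in \cite{ZLT} repairs such paths by bypassing inducing $\bZ$-trails, and then analyzes cases to make sure that the repaired path has not become causal. A separate argument compares the forbidden nodes of the two graphs. The proof uses eleven auxiliary statements, together with the theorem for DAGs.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,xscale=1.2,yscale=0.85]
\begin{scope}
\node at (-0.3,1) {$\cG$:};
\node (u) at (0,0) {$U$}; \node[fill=black!20] (c) at (1,0) {$C$};
\node (d) at (2,0) {$D$}; \node (l) at (1.5,1) {$L$};
\draw[->] (u)--(c); \draw[->] (c)--(d); \draw[->] (l)--(c); \draw[->] (l)--(d);
\end{scope}
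\begin{scope}[xshift=3.8cm]
\node at (-0.3,1) {$\cM$:};
\node (u) at (0,0) {$U$}; \node[fill=black!20] (c) at (1,0) {$C$}; \node (d) at (2,0) {$D$};
\draw[->] (u)--(c); \draw[->] (c)--(d); \draw[->] (u) to[bend right=45] (d);
\end{scope}
\begin{scope}[xshift=7.6cm]
\node at (-0.3,1) {$\cH$:};
\node (u) at (0,0) {$U$}; \node[fill=black!20] (c) at (1,0) {$C$}; \node (d) at (2,0) {$D$};
\draw[->] (u)--(c); \draw[->] (c)--(d); \draw[->] (u) to[bend right=45] (d);
\draw[<->] (c) to[bend left=65] (d);
\end{scope}
\end{tikzpicture}
\caption{A DAG $\cG$ with a latent node $L$, its MAG $\cM$, and its doubled graph $\cH$. Given $\{C\}$, the path $U\to C\gets L\to D$ is open in $\cG$, whereas $U\to C\to D$ is blocked in $\cM$. In $\cH$ the open path survives as $U\to C\leftrightarrow D$, and it can be shortened to $U\to D$.}
\label{fig:example}
\end{figure}

Our proof keeps the concealed confounders in the graph as additional bidirected edges. The resulting \emph{doubled graph} obeys one local rule: if both $C\to D$ and $C\leftrightarrow D$ are present, then every edge into $C$ from a third node has a copy into $D$. This rule shows that visible edges are never doubled. It also shows that any added edge on an open path can be eliminated without leaving the proper back-door graph. The adjustment formula then follows from one conditional independence. Causal paths and forbidden nodes are only ever considered in the MAG, so they never have to be compared with those of the DAG.

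The proof in \cite{ZLT} is the closest earlier work. Perkovi\'c et al.\ \cite{PTKM} extend the criterion to Markov equivalence classes; they reprove the DAG case and quote the MAG case. Zhao \cite{Zhao} treats adjustment in a given mixed graph by an algebra of walks. Chen and Mooij \cite{CM} obtain an adjustment criterion from a much more general theory of separation in manipulated ancestral graphs, which also covers selection bias. Van der Zander, Mohammadi and Li\'skiewicz \cite{ZML} extend front-door adjustment to MAGs by means of auxiliary graphs.

Several of our ingredients are known, and we include their short proofs. Lemma~\ref{lem:inducing} is the classical description of adjacency by inducing paths \cite{VP,RS}, and the doubled graph is a relative of the inducing path graph \cite{SGS}. Inducing paths are also concatenated in \cite[Claim~2]{ZLT}. Lemma~\ref{lem:visible} is in substance due to Zhang \cite{Zhang}, and Section~\ref{sec:criteria} condenses arguments of \cite{ZLT}. Making latent variables exogenous is a standard device \cite{Evans}. The parents of the nodes on causal paths play a central role in \cite{HPM}, our final computation is the usual one from conditional ignorability \cite{SVR}, and Gaussian counterexamples are used for completeness in \cite{PTKM}. Our contribution is the extremal argument in the doubled graph (Proposition~\ref{prop:transfer}) and the direct route from it to the adjustment formula.

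Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:criteria} shows that the graphical criteria agree with one another. Section~\ref{sec:mags} proves that they characterize adjustment sets, and Section~\ref{sec:discussion} discusses the scope of the argument.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\bX,\bY,\bZ$ are pairwise disjoint sets of observed nodes.

\subsection{General background}

\paragraph{Mixed graphs, walks and paths}
Our graphs are finite, have directed and bidirected edges between distinct nodes, and contain no directed cycle. Two nodes may be joined by edges of both types, so a walk specifies its edges as well as its nodes. A \emph{path} is a walk without repeated nodes. It is \emph{causal} if all its edges are directed from its start towards its end. A path starting in $\bX$ is \emph{proper} if none of its other nodes is in $\bX$. We write $U\into V$ for an edge that is either $U\to V$ or $U\leftrightarrow V$. Parents, ancestors and descendants are denoted by $\Pa$, $\An$ and $\De$, where each node counts among its own ancestors and descendants.

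\paragraph{$m$-Separation}
An occurrence of an inner node on a walk is a \emph{collider} if both neighboring edges of the walk have an arrowhead at it, and a \emph{non-collider} otherwise. A path is \emph{open} given $\bZ$ if its colliders are in $\An(\bZ)$ and its non-colliders are outside $\bZ$. The conditioning set is $\bZ$ unless we name another one. If no path from $\bX$ to $\bY$ is open, $\bZ$ \emph{separates} $\bX$ and $\bY$. This is $m$-separation, and in a DAG it is $d$-separation. It suffices to consider proper paths, since an open path can be restarted at its last node in $\bX$.

\paragraph{MAGs and the DAGs they represent}
A graph is \emph{ancestral} if it has no edge $U\leftrightarrow V$ with $U\in\An(V)$. It is a \emph{MAG} if, in addition, any two non-adjacent nodes can be separated by some set. Let $\cG$ be a DAG with observed nodes $\bV$ and latent nodes $\bL$. A MAG $\cM$ on $\bV$ \emph{represents} $\cG$ if the following holds. Nodes $U,V$ are adjacent in $\cM$ exactly when no subset of $\bV\setminus\{U,V\}$ separates them in $\cG$, and the edge between them has a tail at $U$ exactly when $U\in\An_\cG(V)$. As in the theorem of \cite{ZLT}, there are no selection variables.

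The \emph{canonical DAG} of a graph replaces each edge $U\leftrightarrow V$ by $U\gets L\to V$ with a new latent node $L$. This changes neither ancestry among the original nodes nor the openness of paths between them. Hence every MAG represents its canonical DAG.

\paragraph{Facts about $d$-separation}
We use the following three standard results about DAGs.
\begin{enumerate}
\item[(D1)] A set $\bS$ separates $U$ and $V$ if and only if it meets every path between them in the moral graph of $\An(\{U,V\}\cup\bS)$. This is the undirected graph on that set in which two nodes are joined if they are adjacent or have a common child in the set \cite{LDLL}.
\item[(D2)] If the variables at the roots are independent and every other variable is a function of its parents, then separation implies conditional independence \cite{LDLL}.
\item[(D3)] If $\bZ$ does not separate $\bX$ and $\bY$, then they are dependent given $\bZ$ in some linear model on the DAG with independent, centered, nondegenerate Gaussian errors \cite[Theorem~3.2]{SGS}.
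\end{enumerate}

\subsection{Identification via covariate adjustment}

A distribution $P$ is \emph{consistent} with a DAG $\cG$ if it is the product of the conditional distributions of the nodes given their parents. By sampling from these conditional distributions, we can generate $P$ through equations
\begin{equation}\label{eq:sem}
W=f_W(\Pa_\cG(W),\varepsilon_W)
\end{equation}
with independent noise variables $\varepsilon_W$. Replacing the equations for $\bX$ by constants $\bx$ generates the truncated factorization $P(\cdot\mid\Do(\bx))$.

\begin{definition}[Adjustment set]
The set $\bZ$ is an \emph{adjustment set} for $(\bX,\bY)$ in a DAG if every consistent distribution satisfies
\begin{equation}\label{eq:adj}
P(\by\mid\Do(\bx))=\sum_{\bz}P(\by\mid\bx,\bz)\,P(\bz).
\end{equation}
It is an adjustment set in a MAG $\cM$ if it is one in every DAG that $\cM$ represents.
\end{definition}

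The usual conventions apply. For $\bZ=\emptyset$ the right side is $P(\by\mid\bx)$. We assume $P(\bx\mid\bz)>0$ whenever $P(\bz)>0$, so that the right side is defined. For continuous variables, sums are integrals and equalities hold almost everywhere.

\section{Graphical criteria for adjustment}\label{sec:criteria}

Fix a MAG $\cM$ on $\bV$. Let $\PCP$ be the set of nodes outside $\bX$ that lie on a proper causal path from $\bX$ to $\bY$ in $\cM$, and put $\Dpcp=\De(\PCP)$. Two properties are immediate.
\begin{enumerate}
\item[(P1)] From every node of $\PCP$, a directed path inside $\PCP$ leads to $\bY$. Thus the directed edges from $\bX$ to $\PCP$ are exactly the first edges of the proper causal paths from $\bX$ to $\bY$.
\item[(P2)] If a node of $\De(\bX)\setminus\bX$ is in $\bY$ or has a child in $\PCP$, then it is in $\PCP$.
\end{enumerate}
For any graph $\cK$ whose nodes include $\bV$, let $\cK^{pbd}$ be $\cK$ without the directed edges from $\bX$ to $\PCP$. The graph $\cM^{pbd}$ is the \emph{proper back-door graph}.

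\begin{definition}[The criteria \cite{SVR,ZLT}]\label{def:criteria}
For $\bA\subseteq\bX\cup\bY$, $\bB\subseteq\bX$ and $\bC\subseteq\Dpcp$, consider these conditions.
\begin{description}
\item[$(F_{\bA,\bB})$] After deleting from $\cM$ the edges into $\bA$ and the edges out of $\bB$, no node of $\bZ$ is a descendant of $\PCP$.
\item[$(N)$] No proper non-causal path from $\bX$ to $\bY$ is open in $\cM$.
\item[$(S_\bC)$] After deleting from $\cM$ the directed edges from $\bX$ to $\PCP\cup\bC$, the set $\bZ$ separates $\bX$ and $\bY$.
\end{description}
The \emph{adjustment criterion} (AC) consists of $(F_{\emptyset,\emptyset})$ and $(N)$. The criterion CBC$(\bA,\bB,\bC)$ consists of $(F_{\bA,\bB})$ and $(S_\bC)$. The \emph{constructive back-door criterion} (CBC) is CBC$(\emptyset,\emptyset,\emptyset)$.
\end{definition}

\begin{lemma}[Deleting first edges]\label{lem:delete}
In any graph, delete some directed edges that lead from $\bX$ to nodes outside $\An(\bZ)$. Then every proper non-causal open path remains an open path.
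\end{lemma}
\begin{proof}
The set $\An(\bZ)$ does not change. A proper path can contain a deleted edge $X\to W$ only as its first edge. If such a path is non-causal, its first collider is a descendant of $W$. That collider is outside $\An(\bZ)$, so the path was not open.
\end{proof}

\begin{proposition}\label{prop:criteria}
Any condition $(F_{\bA,\bB})$, combined with $(N)$ or with any $(S_\bC)$, is equivalent to $(N)$ together with
\begin{equation}\label{eq:star}
\Dpcp\cap(\bX\cup\bZ)=\emptyset.
\end{equation}
\end{proposition}
\begin{proof}
Under \eqref{eq:star}, every $(F_{\bA,\bB})$ holds. Moreover, $(N)$ is then equivalent to every $(S_\bC)$: the deletion destroys all proper causal paths from $\bX$ to $\bY$, opens no path, and by Lemma~\ref{lem:delete} keeps the proper non-causal open paths.

It remains to derive \eqref{eq:star} from each combination. If it fails, let $\rho$ be a shortest directed path from a node $W\in\PCP$ to a node $T\in\bX\cup\bZ$. Then $W$ is its only node in $\PCP$, and $T$ is its only node in $\bX\cup\bZ$. By (P2), no node after $W$ is in $\bY$. If $T\in\bZ$, then $\rho$ has no edge into $\bA$ or out of $\bB$, which violates $(F_{\bA,\bB})$. So $T\in\bX$, and $\bZ\cap\PCP=\emptyset$ because $\rho$ is shortest. Go backwards along $\rho$ and then from $W$ to $\bY$ inside $\PCP$. This proper non-causal path has no collider, no node in $\bZ$, and no edge directed out of $\bX$. It violates both $(N)$ and $(S_\bC)$.
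\end{proof}

\section{Adjustment in MAGs}\label{sec:mags}

\subsection{Adjustment amenability}

\begin{definition}[Visible edge \cite{Zhang}, amenability \cite{ZLT}]\label{def:visible}
An edge $X\to D$ of $\cM$ is \emph{visible} if $\cM$ contains a path
\[
A\into V_1\leftrightarrow\dots\leftrightarrow V_k=X,\qquad k\ge1,
\]
such that all $V_i$ are parents of $D$ and $A$ is not adjacent to $D$. The MAG is \emph{adjustment amenable} for $(\bX,\bY)$ if all directed edges from $\bX$ to $\PCP$ are visible.
\end{definition}

In \cite{ZLT}, visibility is introduced semantically: in every represented DAG, each $d$-connecting walk between $X$ and $D$ through latent nodes has to be a directed path. The two definitions agree by \cite{Zhang}. We do not need this equivalence, because Lemma~\ref{lem:visible} below is proved for both.

\subsection{Soundness and completeness of the criteria}

\begin{theorem}[van der Zander, Li\'skiewicz and Textor]\label{thm:main}
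Let the MAG $\cM$ be adjustment amenable for $(\bX,\bY)$, and let $\bA\subseteq\bX\cup\bY$, $\bB\subseteq\bX$ and $\bC\subseteq\Dpcp$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\bZ$ is an adjustment set for $(\bX,\bY)$ in $\cM$.
\item[(ii)] $\bZ$ satisfies the AC.
\item[(iii)] $\bZ$ satisfies the CBC.
\item[(iv)] $\bZ$ satisfies CBC$(\bA,\bB,\bC)$.
\end{enumerate}
\end{theorem}

The proof uses one auxiliary graph.

\begin{definition}[Doubled graph]
Let $\cM$ represent $\cG$. A walk in $\cG$ between distinct observed nodes $U,V$ is \emph{inducing} if all its nodes are in $\An_\cG(\{U,V\})$ and all its non-colliders are latent. The \emph{doubled graph} $\cH$ is obtained from $\cM$ by adding $U\leftrightarrow V$, if not yet present, whenever an inducing walk between $U$ and $V$ has arrowheads at both ends. An edge $C\to D$ is \emph{doubled} if $\cH$ also contains $C\leftrightarrow D$.
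\end{definition}

Two facts about inducing walks are needed; both are proved in Subsection~\ref{sec:aux}. The first is that their end nodes are adjacent in $\cM$ (Lemma~\ref{lem:inducing}). The second is the core of the argument.

\begin{proposition}\label{prop:transfer}
Let $\cM$ be adjustment amenable for $(\bX,\bY)$. If $\bZ$ separates $\bX$ and $\bY$ in $\cM^{pbd}$, then it separates them in $\cH^{pbd}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statements (ii), (iii) and (iv) are equivalent by Proposition~\ref{prop:criteria}.

\medskip\noindent
$(iii)\Rightarrow(i)$: Let $\cM$ represent $\cG$, and let $P$ be generated by \eqref{eq:sem}. Substitute the equations of the latent variables into the others until no latent variable is left. The equation of an observed node $V$ then has two kinds of arguments:
\begin{itemize}
\item observed nodes that have a directed path to $V$ with only latent inner nodes, and
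\item noise variables $\varepsilon_W$, where $W=V$ or $W$ is a latent node that has such a path.
\end{itemize}
These paths are inducing when they start at an observed node, so the arguments of the first kind are parents of $V$ in $\cM$. Form a DAG $\cK$ from the nodes and directed edges of $\cM$ by adding the noise variables as roots, with an edge $\varepsilon_W\to V$ for each argument of the second kind. Then (D2) applies to $\cK$.

If $U\gets\varepsilon_W\to V$ in $\cK$ with $U\ne V$, then $W$ is latent, and its directed paths to $U$ and $V$ form an inducing walk with arrowheads at both ends. So $U\leftrightarrow V$ is in $\cH$. Replacing each such fork by this edge turns an open path from $\bX$ to $\bY$ in $\cK^{pbd}$ into one in $\cH^{pbd}$. By Proposition~\ref{prop:transfer}, therefore,
\begin{equation}\label{eq:sep}
\bZ\text{ separates $\bX$ and $\bY$ in }\cK^{pbd}.
\end{equation}

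Let $\bI$ consist of the nodes of $\cK$ outside $\bX\cup\PCP$ that are in $\bY$ or have a child in $\PCP$. Solving the equations for $\PCP$ in topological order gives $\bY=g(\bX,\bI)$ for some function $g$. By (P2), no node of $\bI$ is a descendant of $\bX$. Hence the intervention $\Do(\bx)$ leaves $\bI$ unchanged and produces the outcome $g(\bx,\bI)$.

We claim that $\bZ$ separates $\bX$ and $\bI\setminus\bZ$ in $\cK$. Otherwise, take a proper open path from $\bX$ to some $I\in\bI\setminus\bZ$. It is non-causal because $I\notin\De(\bX)$. Since $\bZ\cap\Dpcp=\emptyset$, Lemma~\ref{lem:delete} shows that it is an open path of $\cK^{pbd}$. If $I\notin\bY$, append an edge from $I$ into $\PCP$. If the result meets $\PCP$, cut it at its first node in $\PCP$ and continue along a directed path inside $\PCP$ to $\bY$. Every inner node that is new or has changed its status is a non-collider in $\{I\}\cup\PCP$, and so is outside $\bZ$. We have obtained an open path from $\bX$ to $\bY$ in $\cK^{pbd}$, contrary to \eqref{eq:sep}.

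By (D2), $\bI$ is independent of $\bX$ given $\bZ$. Consequently, for every measurable set $E$ of outcomes,
\begin{align*}
\sum_\bz P(\bY\in E\mid\bx,\bz)\,P(\bz)
&=\sum_\bz P(g(\bx,\bI)\in E\mid\bx,\bz)\,P(\bz)\\
&=\sum_\bz P(g(\bx,\bI)\in E\mid\bz)\,P(\bz)
\;=\;P(\bY\in E\mid\Do(\bx)).
\end{align*}

\medskip\noindent
$(i)\Rightarrow(iii)$: Consider centered linear Gaussian models on the canonical DAG of $\cM$, where edge coefficients may be zero. In such a model $\EX[\bY\mid\bx,\bz]=\beta\bx+\gamma\bz$ for matrices $\beta,\gamma$. Taking means in \eqref{eq:adj} gives
\begin{equation}\label{eq:means}
\EX[\bY\mid\Do(\bx)]=\beta\bx=\EX[\bY\mid\bX=\bx,\bZ=0].
\end{equation}

Suppose that $\bZ$ does not separate $\bX$ and $\bY$ in $\cM^{pbd}$. By (D3), some model on the canonical DAG of $\cM^{pbd}$ has $\beta\ne0$. This DAG is a subgraph of the canonical DAG of $\cM$, and it has no directed path from $\bX$ to $\bY$. So the left side of \eqref{eq:means} vanishes for all $\bx$, a contradiction.

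Now suppose that $\bZ$ meets $\Dpcp$. Let $\rho$ be a shortest directed path from a node $W\in\PCP$ to a node $T\in\bX\cup\bZ$. Let $\pi$ be a proper causal path through $W$ from $X\in\bX$ to $Y\in\bY$. By minimality and acyclicity, the two paths share only $W$. Give their edges the coefficient $1$ and all other edges the coefficient $0$. Let $\bx$ assign $1$ to $X$ and $0$ to the other exposures, so that $\EX[Y\mid\Do(\bx)]=1$.

If $\pi$ meets $\bZ$, then $\rho$ has length zero, and $Y$ is the last $\bZ$-node of $\pi$ plus noise independent of $\bX\cup\bZ$. Thus $\EX[Y\mid\bX=\bx,\bZ=0]=0$. Otherwise, the members of $\bX\cup\bZ$ other than $X$ and $T$ are isolated in the model, and
\[
W=X+e_1,\qquad T=W+e_2,\qquad Y=W+e_3,
\]
where $X,e_1,e_2,e_3$ are independent and $\operatorname{Var}(e_1)>0$. Hence $\EX[Y\mid\bX,\bZ]=X+\lambda(T-X)$ with $\lambda=\operatorname{Var}(e_1)/\operatorname{Var}(e_1+e_2)>0$, and $\EX[Y\mid\bX=\bx,\bZ=0]=1-\lambda$. In both cases \eqref{eq:means} fails.
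\end{proof}

\subsection{Auxiliary lemmas and proof of Proposition~\ref{prop:transfer}}\label{sec:aux}

Here $\cM$ represents $\cG$, and $\cH$ is the doubled graph. The symbol $\An$ refers to $\cG$ in the three lemmas.

\begin{lemma}[Inducing walks]\label{lem:inducing}
Two nodes $U,V$ are adjacent in $\cM$ if and only if $\cG$ has an inducing walk between them, and in that case it has an inducing path. If the edge of $\cM$ has an arrowhead at $U$, then so does every such walk.
\end{lemma}
\begin{proof}
If $U,V$ are adjacent, some path between them in $\cG$ is open given $\bS=(\An(\{U,V\})\cap\bV)\setminus\{U,V\}$. Each of its nodes is an ancestor of an end node or of a collider, and so lies in $\An(\{U,V\})$. Its non-colliders avoid $\bS$ and are therefore latent.

Conversely, drop the colliders from an inducing walk. Colliders are never consecutive in a DAG, so what remains connects $U$ and $V$ through latent nodes in the moral graph of $\An(\{U,V\})$. By (D1), no observed set separates them.

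Finally, if an inducing walk starts with $U\to W$, then $W\notin\An(U)$. So $W\in\An(V)$, and the edge of $\cM$ has a tail at $U$.
\end{proof}

It follows that each edge added in $\cH$ is parallel to a directed edge of $\cM$. It also follows that every edge of $\cH$ has a \emph{witness}: an inducing walk between its ends that has an arrowhead at each end where the edge has one.

\begin{lemma}[Shortcut rule]\label{lem:shortcut}
Let $C\to D$ be doubled and let $U\ne D$. If $\cH$ contains $U\to C$, then it contains $U\to D$. If it contains $U\leftrightarrow C$, then it contains $U\leftrightarrow D$.
\end{lemma}
\begin{proof}
Concatenate a witness of the edge $U\into C$ with a witness of $C\leftrightarrow D$. They meet at $C$ in a collider, and $\An(C)\subseteq\An(D)$, so the result is an inducing walk between $U$ and $D$. In the first case $U\in\An(D)$, so $\cM$ contains $U\to D$ by Lemma~\ref{lem:inducing}. In the second case the walk has arrowheads at both ends.
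\end{proof}

\begin{lemma}\label{lem:visible}
A visible edge is not doubled.
\end{lemma}
\begin{proof}
Suppose that $X\to D$ is doubled, and take a path as in Definition~\ref{def:visible}. The shortcut rule shows in turn that $V_{k-1}\to D,\dots,V_1\to D$ are doubled. One more application makes $A$ adjacent to $D$, a contradiction.

For the semantic definition, add a new latent fork $X\gets L\to D$ to $\cG$. Ancestry among the old nodes is unchanged. On any inducing path, the fork can be replaced by a witness of $X\leftrightarrow D$, which gives an inducing walk in $\cG$. By Lemma~\ref{lem:inducing}, $\cM$ also represents the new DAG, and the fork shows that $X\to D$ is not visible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Suppose that $\cH^{pbd}$ has a proper open path from $\bX$ to $\bY$, and choose one, $\pi$, with the fewest bidirected edges. The graphs $\cH^{pbd}$ and $\cM^{pbd}$ have the same directed edges, so $\pi$ would be open in $\cM^{pbd}$ if it were a path there. Hence $\pi$ uses, in one direction or the other, an edge $C\leftrightarrow D$ such that $C\to D$ is doubled.

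If $C$ is not a collider on $\pi$, replace $C\leftrightarrow D$ by $C\to D$. This edge is in $\cH^{pbd}$, because the deleted edges are visible and thus not doubled (Lemma~\ref{lem:visible}).

If $C$ is a collider, replace the segment $U\into C\leftrightarrow D$ by the edge $U\into D$ from Lemma~\ref{lem:shortcut}, which has the same type as $U\into C$. This edge is in $\cH^{pbd}$ as well. Otherwise we would have $U\to C\to D$ with $U\in\bX$ and $D\in\PCP$. Since $\pi$ is proper, $C\notin\bX$, so $C\in\PCP$ by (P2). But then the edge $U\to C$ of $\pi$ would have been deleted.

In both cases every remaining inner node keeps its status as a collider or non-collider. The new path is proper and open, and it has one bidirected edge fewer than $\pi$, a contradiction.
\end{proof}

\subsection{Adjustment in DAGs}

\begin{corollary}[\cite{SVR,ZLT}]
In a DAG $\cG$, a set $\bZ$ is an adjustment set for $(\bX,\bY)$ if and only if it satisfies any one of the combinations in Proposition~\ref{prop:criteria}.
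\end{corollary}
\begin{proof}
Take $\bL=\emptyset$. All inner nodes of an inducing walk are then colliders. A walk $U\to C\gets V$ is not inducing, by acyclicity, so the inducing walks are the single edges. Thus $\cH=\cM=\cG$, and the conclusion of Proposition~\ref{prop:transfer} holds trivially. Amenability was used nowhere else, and $\cG$ is its own canonical DAG. So both directions of the proof of Theorem~\ref{thm:main} apply to $\cG$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The passage from a MAG to the DAGs it represents comes down to two replacements on a path, each of which removes one bidirected edge. Amenability is needed once, to make sure that the first replacement stays inside the proper back-door graph. The argument therefore gives slightly more than Theorem~\ref{thm:main}. Even in a MAG that is not amenable, the CBC guarantees the adjustment formula in each represented DAG for which no edge from $\bX$ to $\PCP$ is doubled.

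The algorithms of \cite{ZLT} and the extension to Markov equivalence classes in \cite{PTKM} can use the present proof without any change, since the statement of the theorem is the same. We have not treated selection variables. In their presence a tail no longer implies ancestry between the ends of an edge, and the shortcut rule depends on this implication.

\end{document}
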